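\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\kNN}{\textsc{kernel-NN}}

\title{Short Proofs of the Guarantees for Kernel Nearest Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a matrix of probability distributions in which some entries are sampled and the rest are missing, possibly not at random. Choi, Feitelberg, Chin, Agarwal and Dwivedi estimate an entry by kernel nearest neighbors. Their main result bounds the expected squared maximum mean discrepancy conditionally on the observation pattern. We give a half-page proof of a stronger bound, using only the additivity of variance and Hoeffding's inequality. Our bound can be averaged term by term over random observation patterns, so their propensity-based and minimax upper bounds follow with no further exceptional events. We also prove their minimax lower bound from the Bayes risk of a single random sign, without divergences or a reduction to testing. The shorter proofs remove a logarithmic factor. In the regime they identified, kernel nearest neighbors is therefore minimax optimal up to constants.
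\end{abstract}

\section{Introduction}

Many panel data sets hold a whole sample in each cell. Suppose that $N$ clinics each try some of $T$ scheduling policies and record $n$ waiting times under every policy they try. A planner wants the waiting-time distribution $\mu_{i,t}$ of clinic $i$ under policy $t$, including pairs that were never tried. Writing $A_{i,t}$ for the indicator that a pair was tried, the data are
\begin{equation}\label{eq:model}
Z_{i,t}=
\begin{cases}
X_1(i,t),\dots,X_n(i,t)\sim\mu_{i,t} & \text{if } A_{i,t}=1,\\
\text{missing} & \text{if } A_{i,t}=0.
\end{cases}
\end{equation}
Recovering the $\mu_{i,t}$ is the \emph{distributional matrix completion} problem. The observation pattern may be informative, since a clinic can choose policies according to traits that also affect its waiting times.

Choi, Feitelberg, Chin, Agarwal and Dwivedi~\cite{choi} proposed the estimator \kNN{} for this problem. Their main result is an instance-based error bound \cite[Prop.~1]{choi}. They build on it to treat staggered adoption \cite[Thm.~1]{choi} and propensity models \cite[Thm.~2]{choi}. They also prove minimax optimality up to a factor $\log n$ in a regime where data are missing completely at random (MCAR) \cite[Thm.~3]{choi}. This note gives simpler proofs of all four statements.

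\subsection{Our contributions and related work}

We keep the estimator and the assumptions of \cite{choi}, and use none of its lemmas.
\begin{itemize}
\item We prove the instance-based bound in two steps (Prop.~\ref{prop:main}). The factor $4(\log n+1.5)$ in its variance term becomes $1$.
\item We obtain the staggered adoption bound by substitution (Thm.~\ref{thm:stag}) and the propensity bound by taking an expectation (Thm.~\ref{thm:prop}). The remainder term for the worst overlap disappears from the latter.
\item We prove the minimax theorem without its factor $\log n$ (Thm.~\ref{thm:minimax}), using a direct Bayes risk calculation for the lower bound.
\end{itemize}
We know of no proofs of the four statements other than those in \cite{choi}. Our tools are classical, and they come from three lines of work.

\paragraph{Nearest neighbors for matrix completion.}
The scalar method is analyzed by Li et al.~\cite{li} and Dwivedi et al.~\cite{dwivedi}. From \cite{dwivedi,choi} we retain the idea of placing the random neighborhood between two population neighborhoods, which appear in the statement to be proved. Sadhukhan, Paul and Dwivedi \cite[Prop.~1]{awnn} give a scalar, high-probability relative of our inequality \eqref{eq:avg}. Other estimators for distribution-valued matrices use Wasserstein barycenters~\cite{feitelberg} or low-rank kernel embeddings~\cite{wang}.

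\paragraph{Local averaging.}
The textbook analysis of partitioning and kernel regression computes a conditional variance and then an inverse moment of a binomial count \cite[Chs.~4--5]{gyorfi}. We follow that pattern. The variance calculation for kernel mean embeddings is standard; see, e.g., \cite{tolstikhin}. Obtaining inverse moments by integrating a generating function is the method of Chao and Strawderman~\cite{chao}.

\paragraph{Lower bounds.}
Independent signs on a grid are a standard device; see Assouad~\cite{assouad} and \cite[Ch.~3]{gyorfi}. Using two-point distributions, with a grid fine enough to separate the target column from the others, is the idea of \cite{choi}. The scalar case of our Lem.~\ref{lem:sign} is a simple instance of the $\chi^2$ information-percolation bound of Abbe and Boix-Adser\`a~\cite{abbe}. We prove it directly.

\subsection{Organization}

Secs.~\ref{sec:setup} and \ref{sec:algo} recall the model and the estimator. Sec.~\ref{sec:results} states the results and compares them with \cite{choi}. The appendices contain the complete proofs, and the main one is App.~\ref{app:main}.

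\paragraph{Notation.}
Throughout, $n,N,T\ge2$. A maximum over the empty set is $0$, and $1/0=\infty$.

\section{Background and problem set-up}\label{sec:setup}

\subsection{Background on reproducing kernels}

Let $\mathbf k$ be a reproducing kernel on $\mathcal X\subset\mathbb R^d$, with Hilbert space $(\cH,\|\cdot\|)$ and feature map $\Phi(x)=\mathbf k(x,\cdot)$. Let $K=\|\mathbf k\|_\infty\in(0,\infty)$. We identify a distribution $\mu$ with its embedding $\int\Phi\,d\mu$, so that $\|\mu-\nu\|$ is the maximum mean discrepancy (MMD). Since $\|\Phi(x)\|^2\le K$,
\begin{equation}\label{eq:diam}
\|\mu-\nu\|^2\le4K
\end{equation}
whenever each of $\mu,\nu$ is a probability measure or zero.

\subsection{Modeling assumptions}

Write $\cU=(u_i)_{i\le N}$ and $\cV=(v_t)_{t\le T}$ for latent row and column factors in $\mathbb R^r$, and $\cA=(A_{i,t})$ for the observation pattern.

\begin{assumption}[Factor model]\label{a:1}
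Each $\mu_{i,t}$ is determined by $(u_i,v_t)$ and has embedding $g(u_i,v_t)$, for a fixed map $g$ into $\cH$.
\end{assumption}
\begin{assumption}[Independent factors]\label{a:2}
The $u_i$ are i.i.d., the $v_t$ are i.i.d.\ with law $\Prob_v$, and $\cU$ is independent of $\cV$.
\end{assumption}
\begin{assumption}[Selection on row factors]\label{a:3}
$\cA$ and $\cV$ are independent given $\cU$.
\end{assumption}
\begin{assumption}[Independent measurements]\label{a:4}
Given the factors and the assignment of observations, all measurements in \eqref{eq:model} are independent, with $X_\ell(i,t)\sim\mu_{i,t}$.
\end{assumption}

Assumptions~\ref{a:2} and \ref{a:3} make $\cV$ independent of $(\cU,\cA)$. Regard column $s$ as $v_s$ together with the measurements in that column. Then
\begin{equation}\label{eq:indep}
\text{given $(\cU,\cA)$, the columns are independent and each $v_s$ has law $\Prob_v$.}
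\end{equation}

\section{\kNN{} algorithm}\label{sec:algo}

Take $(1,1)$ as the target entry. The \emph{donors} are the rows in $J=\{j\ne1:A_{j,1}=1\}$, and the \emph{overlap} of row $j$ is $m_j=\sum_{s\ne1}A_{1,s}A_{j,s}$. For a radius $\eta>0$, the estimator of \cite{choi} has two steps.
\begin{enumerate}
\item[(1)] \textbf{Row distances.} In each column $s\ne1$ observed for both rows $1$ and $j$, form the U-statistic for the squared MMD~\cite{gretton},
\[
D_{j,s}=\frac1{n(n-1)}\sum_{\ell\ne\ell'}\langle W_\ell,W_{\ell'}\rangle,
\qquad W_\ell=\Phi(X_\ell(j,s))-\Phi(X_\ell(1,s)).
\]
Let $\rho_j$ be the average of these $m_j$ numbers, with $\rho_j=\infty$ if $m_j=0$.
\item[(2)] \textbf{Pooling.} Select $S=\{j\in J:\rho_j\le\eta\}$. Return the empirical distribution $\widehat\mu_{1,1,\eta}$ of the $n|S|$ measurements $X_\ell(j,1)$ with $j\in S$. If $S$ is empty, return zero or any probability measure.
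\end{enumerate}
The loss and the population row distances are
\[
\cL=\|\widehat\mu_{1,1,\eta}-\mu_{1,1}\|^2,
\qquad
\Delta_j=\int\|g(u_j,v)-g(u_1,v)\|^2\,d\Prob_v(v).
\]
Both lie in $[0,4K]$ by \eqref{eq:diam}.

\section{Main results}\label{sec:results}

Prop.~\ref{prop:main} and Thms.~\ref{thm:stag}--\ref{thm:minimax} imply the statements with the same numbers in \cite{choi}. We take $\delta\in(0,1)$, since for $\delta\ge1$ the bounds there already follow from \eqref{eq:diam}.

\subsection{An instance-based guarantee for \kNN}

Set
\begin{equation}\label{eq:tol}
\varepsilon_j=c_0K\sqrt{\frac{\log(2N/\delta)}{m_j}},
\qquad c_0=\frac{8e^{1/e}}{\sqrt{2e\log2}}.
\end{equation}
Note that $c_0^2\ge32$, because $e^{2/e}\ge2\ge e\log2$. The main result of \cite{choi} is
\begin{equation}\label{eq:original}
\E[\cL\mid\cU,\cA]\le\eta+\max_{j\in J:\,\Delta_j<\eta+\varepsilon_j}\varepsilon_j
+\frac{4K(\log n+1.5)}{n\,\#\{j\in J:\Delta_j<\eta-\varepsilon_j\}}+4K\delta.
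\end{equation}
We prove a version in which the tolerances $\varepsilon_j$ are free. Define the decreasing function
\[
R(0)=4K,\qquad R(M)=\frac K{nM}\quad\text{for } M=1,2,\dots.
\]

\begin{proposition}[\textbf{Instance-based guarantee}]\label{prop:main}
Let Assumptions~\ref{a:1}--\ref{a:4} hold, let $\eta>0$, and let $\varepsilon_j\in(0,\infty]$ be any functions of $(\cU,\cA)$. Define the near and far donors by
\[
I=\{j\in J:\Delta_j\le\eta-\varepsilon_j\},\qquad F=\{j\in J:\Delta_j\ge\eta+\varepsilon_j\}.
\]
Then
\begin{equation}\label{eq:main}
\E[\cL\mid\cU,\cA]\le\eta+\max_{j\in J\setminus F}\varepsilon_j+R(|I|)
+4K\sum_{j\in I\cup F}\exp\Big(-\frac{m_j\varepsilon_j^2}{32K^2}\Big).
\end{equation}
For the tolerances \eqref{eq:tol}, the last term is at most $2K\delta$. In particular, \eqref{eq:original} holds with $1$ in place of $4(\log n+1.5)$.
\end{proposition}

The proof is in App.~\ref{app:main}.

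\subsection{Distributional recovery under staggered adoption}

Suppose row $j$ is under control up to an integer time $\tau_j\ge1$ and is treated afterwards. Its control outcomes follow \eqref{eq:model} with $A_{j,s}=\mathbf 1(s\le\tau_j)$. Let $\tau_1<T$, and apply \kNN{} to the control outcomes with target $(1,T)$.

\begin{theorem}[\textbf{Staggered adoption guarantee}]\label{thm:stag}
Let the control outcomes satisfy Assumptions~\ref{a:1}, \ref{a:2} and \ref{a:4}, and let $\tau=(\tau_j)$ be independent of $\cV$ given $\cU$. For any $\eta>0$, put
\[
\varepsilon=c_0K\sqrt{\log(2N/\delta)/\tau_1},\qquad
M=\#\{j:\tau_j\ge T,\ \Delta_j\le\eta-\varepsilon\}.
\]
Then
\[
\E\big[\|\widehat\mu_{1,T,\eta}-\mu_{1,T}\|^2\,\big|\,\cU,\tau\big]\le\eta+\varepsilon+\frac K{nM}+2K\delta.
\]
\end{theorem}

The proof is in App.~\ref{app:stag}. The version in \cite{choi} has the extra factor $4(\log n+1.5)$ in the third term. It also has $\log(2N/\delta)>1$ in place of its square root, which increases $\varepsilon$ and can only decrease $M$.

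\subsection{Distributional recovery under a propensity model}

\begin{theorem}[\textbf{Propensity-based guarantee}]\label{thm:prop}
Let Assumptions~\ref{a:1}--\ref{a:4} hold, and suppose that given $\cU$ the $A_{j,s}$ are independent with means $p_{j,s}$. For any $\eta>0$, put
\[
\bar m_j=\sum_{s\ne1}p_{1,s}p_{j,s},\qquad
\varepsilon_j=c_0K\sqrt{\frac{2\log(2N/\delta)}{\bar m_j}},\qquad
\lambda=\sum_{j\ne1:\,\Delta_j\le\eta-\varepsilon_j}p_{j,1}.
\]
Then
\[
\E[\cL\mid\cU]\le\eta+\max_{j\ne1:\,\Delta_j<\eta+\varepsilon_j}\varepsilon_j
+K\Big(\frac2{n\lambda}+4e^{-\lambda}+2\delta\Big).
\]
\end{theorem}

The proof is in App.~\ref{app:prop}. In \cite{choi} the constants $2,4,2$ in the bracket are $8\log n+12$, $8$ and $4$. The bracket there also contains $8N\exp(-\min_j\bar m_j/8)$, with the minimum over $j\ne1$ such that $p_{j,1}>0$.

\subsection{Rate optimality}

Let $\mathcal X=[-1,1]^d$ and $\mathbf k(x,y)=\exp(-\|x-y\|_2^2/2)$, so that $K=1$. Let all factors be uniform on $[-1,1]^r$. Set $A_{1,1}=0$, and let the other $A_{j,s}$ be i.i.d.\ Bernoulli$(p)$, independent of the factors, with $p\in(0,1]$.

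Fix $L>0$ and an orthonormal basis $(\psi_\ell)$ of $\cH$. The class $\cM_{r,L}$ consists of the distribution-valued maps whose coefficients $\langle g(u,v),\psi_\ell\rangle$ are $L_\ell$-Lipschitz for the metric $\|u-u'\|_2\vee\|v-v'\|_2$, with $\sum_\ell L_\ell^2\le L^2$. Define
\[
h=(npNL^2)^{-1/(r+2)},\qquad a=L^2h^2=\Big(\frac{L^r}{npN}\Big)^{2/(r+2)},
\qquad\text{so that}\quad npNa=h^{-r}.
\]
The regime considered in \cite{choi} is
\begin{equation}\label{eq:window}
\frac{128\log(2N)}{p^2a^2}\le T\le h^{-r},\qquad h\le1,\qquad a\le\frac1{16},\qquad
p(N-1)h^r\ge\kappa_r\log\frac1a.
\end{equation}
The last condition is stated there with an unspecified constant depending on $r$. We take $\kappa_r$ to be $4^r$ divided by the volume of the unit Euclidean ball in $\mathbb R^r$. The radius used in \cite{choi} is
\[
\eta^\star=2a+\varepsilon^\star,\qquad \varepsilon^\star=\frac{16\sqrt{\log(2N)}}{p\sqrt{T-1}}.
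\]

\begin{theorem}[\textbf{Minimax optimality under MCAR}]\label{thm:minimax}
For all $r,d\ge1$, under \eqref{eq:window},
\[
\frac a{72(r+1)(2r+1)}
\le\inf_{\widehat\mu}\sup_{\cM_{r,L}}\E\|\widehat\mu-\mu_{1,1}\|^2
\le\sup_{\cM_{r,L}}\E\|\widehat\mu_{1,1,\eta^\star}-\mu_{1,1}\|^2
\le(11+4\kappa_r)\,a.
\]
The infimum is over all measurable functions of $\cA$ and the measurements. The lower bound remains true if the estimator is also given $\cU$ and $\cV$.
\end{theorem}

The proof is in App.~\ref{app:minimax}. The upper bound in \cite{choi} has order $a\log n$.

\subsection{Proof strategy}

Three choices shorten the argument.

First, we analyze the pooled sample as a whole. The estimate is a mean of $n|S|$ conditionally independent vectors, so its variance is at most $K/(n|S|)$. In \cite{choi}, each donor's empirical embedding is controlled by a tail bound \cite[Thm.~3.4]{muandet} at level $1/n$, which is where $\log n$ enters.

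Second, we do not tie the tolerances to the realized overlaps. The random counts then enter \eqref{eq:main} only through $R(|I|)$ and exponentials of $m_j$. One generating function controls the expectations of both, so no count has to be shown to concentrate.

Third, we keep the squared loss throughout the lower bound. For binary measurements, the likelihoods of two opposite signs have a constant product, and Jensen's inequality then bounds the Bayes risk.

The table lists what these choices replace.

\begin{center}\small
\begin{tabular}{@{}p{0.14\textwidth}p{0.50\textwidth}p{0.28\textwidth}@{}}
\toprule
Result & Steps in \cite{choi} & Replacement\\
\midrule
Prop.~\ref{prop:main} & Decomposition into three double sums; tail bound for empirical embeddings; Orlicz-norm concentration lemma & One variance; one-sided Hoeffding bound\\[3pt]
Thm.~\ref{thm:prop} & Two Chernoff events; a second pair of neighborhood inclusions & Expectation of \eqref{eq:main}\\[3pt]
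Thm.~\ref{thm:minimax}, upper & Events for overlaps, distances and neighbor counts & Expectation of \eqref{eq:main}\\[3pt]
Thm.~\ref{thm:minimax}, lower & Scalar projection; laws conditioned on isolation events; Kullback--Leibler bound; Pinsker's inequality; testing; sum over cubes & Bayes risk of one sign\\
\bottomrule
\end{tabular}
\end{center}

\section{Discussion}

The analysis of \kNN{} needs a tail bound in only one place, namely to decide on which side of $\eta$ a row distance falls. Every other step is an expectation. The rate corollaries of \cite{choi} for independent columns are deduced there from Prop.~\ref{prop:main} and Thms.~\ref{thm:stag} and \ref{thm:prop}, so they can rest on the proofs given here. We have not revisited the extension in \cite{choi} to $\beta$-mixing columns. In that setting $S$ may depend on $v_1$, and \eqref{eq:avg} below needs a substitute.

\begin{thebibliography}{99}\small

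\bibitem{abbe} E.~Abbe and E.~Boix-Adser\`a (2020). An information-percolation bound for spin synchronization on general graphs. \emph{Ann. Appl. Probab.} 30. arXiv:1806.03227.

\bibitem{assouad} P.~Assouad (1983). Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris S\'er. I} 296, 1021--1024.

\bibitem{chao} M.~T.~Chao and W.~E.~Strawderman (1972). Negative moments of positive random variables. \emph{J. Amer. Statist. Assoc.} 67, 429--431.

\bibitem{choi} K.~Choi, J.~Feitelberg, C.~Chin, A.~Agarwal and R.~Dwivedi (2024). Learning counterfactual distributions via kernel nearest neighbors. arXiv:2410.13381. Numbering follows the version containing the minimax theorem.

\bibitem{dwivedi} R.~Dwivedi, K.~Tian, S.~Tomkins, P.~Klasnja, S.~Murphy and D.~Shah (2025). Counterfactual inference in sequential experiments. \emph{Ann. Statist.} 53, 2380--2408.

\bibitem{feitelberg} J.~Feitelberg, K.~Choi, A.~Agarwal and R.~Dwivedi (2024). Distributional matrix completion via nearest neighbors in the Wasserstein space. arXiv:2410.13112.

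\bibitem{gretton} A.~Gretton, K.~M.~Borgwardt, M.~J.~Rasch, B.~Sch\"olkopf and A.~Smola (2012). A kernel two-sample test. \emph{J. Mach. Learn. Res.} 13, 723--773.

\bibitem{gyorfi} L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak and H.~Walk (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

\bibitem{hoeffding} W.~Hoeffding (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem{li} Y.~Li, D.~Shah, D.~Song and C.~L.~Yu (2019). Nearest neighbors for matrix estimation interpreted as blind regression for latent variable model. \emph{IEEE Trans. Inform. Theory} 66, 1760--1784.

\bibitem{muandet} K.~Muandet, K.~Fukumizu, B.~Sriperumbudur and B.~Sch\"olkopf (2017). Kernel mean embedding of distributions: A review and beyond. \emph{Found. Trends Mach. Learn.} 10, 1--141.

\bibitem{awnn} T.~Sadhukhan, M.~Paul and R.~Dwivedi (2025). Adaptively-weighted nearest neighbors for matrix completion. arXiv:2505.09612.

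\bibitem{tolstikhin} I.~Tolstikhin, B.~Sriperumbudur and K.~Muandet (2017). Minimax estimation of kernel mean embeddings. \emph{J. Mach. Learn. Res.} 18. arXiv:1602.04361.

\bibitem{wang} J.~Wang and R.~K.~W.~Wong (2026). Low-rank distributional matrix completion. arXiv:2606.04176.

\end{thebibliography}

\appendix

\section{Proof of Prop.~\ref{prop:main}: Instance-based guarantee}\label{app:main}

We use Hoeffding's inequality \cite[Thm.~2]{hoeffding}: an average of $m$ independent variables in $[-b,b]$ exceeds its mean by $\varepsilon$ or more with probability at most $\exp(-m\varepsilon^2/(2b^2))$, and likewise for the lower tail. Condition on $(\cU,\cA)$ throughout.

\paragraph{Averaging.}
The set $S$ is computed from columns $2,\dots,T$, so by \eqref{eq:indep} it is independent of column~$1$. Given $v_1$ and $S\ne\emptyset$, the estimate is therefore a mean of $n|S|$ independent vectors $\Phi(X_\ell(j,1))$, with expectations $g(u_j,v_1)$ and squared norms at most $K$. Variances of independent vectors add, so
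\[
\E[\cL\mid S,v_1]\le\Big\|\frac1{|S|}\sum_{j\in S}\big(g(u_j,v_1)-g(u_1,v_1)\big)\Big\|^2+\frac K{n|S|}.
\]
By convexity, the integral of the first term over $v_1$ is at most $|S|^{-1}\sum_{j\in S}\Delta_j$. Hence
\begin{equation}\label{eq:avg}
\E[\cL\mid S]\le\max_{j\in S}\Delta_j+R(|S|).
\end{equation}
This also holds for $S=\emptyset$, since $\cL\le4K$.

\paragraph{Selection.}
Given $v_s$, the vectors $W_\ell$ defining $D_{j,s}$ are independent, with mean $g(u_j,v_s)-g(u_1,v_s)$ and squared norm at most $4K$. Thus $\E D_{j,s}=\Delta_j$ and $|D_{j,s}|\le4K$. By \eqref{eq:indep}, the $D_{j,s}$ are independent across $s$.

Omitting a near donor from $S$ requires $\rho_j\ge\Delta_j+\varepsilon_j$, and selecting a far donor requires $\rho_j\le\Delta_j-\varepsilon_j$. By Hoeffding's inequality, which is trivial when $m_j=0$, the event $I\subseteq S\subseteq J\setminus F$ fails with probability at most
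\[
\sum_{j\in I\cup F}\exp\Big(-\frac{m_j\varepsilon_j^2}{32K^2}\Big).
\]
On this event, the right side of \eqref{eq:avg} is at most $\eta+\max_{j\in J\setminus F}\varepsilon_j+R(|I|)$. Off it, use $\cL\le4K$. This proves \eqref{eq:main}.

For the tolerances \eqref{eq:tol}, rows with $m_j=0$ are not in $I\cup F$. Each summand is then at most $\delta/(2N)$, because $c_0^2\ge32$. \qed

\section{Proof of Thm.~\ref{thm:stag}: Staggered adoption guarantee}\label{app:stag}

The pattern $\cA$ is a function of $\tau$, so Assumption~\ref{a:3} holds. The law of the columns given $(\cU,\tau)$ is the same as their law given $(\cU,\cA)$. For the target $(1,T)$, the donors are the rows with $\tau_j\ge T$, and each has overlap $\tau_1$. Apply Prop.~\ref{prop:main} with the tolerances \eqref{eq:tol}. \qed

\section{Proof of Thm.~\ref{thm:prop}: Propensity-based guarantee}\label{app:prop}

\begin{lemma}[\textbf{Averaging over a count}]\label{lem:count}
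If $B$ is a sum of independent Bernoulli variables and $\E B\ge\lambda\ge0$, then
\[
\E R(B)\le\frac{2K}{n\lambda}+4Ke^{-\lambda}
\qquad\text{and}\qquad
\E e^{-xB}\le e^{-x\lambda/2}\quad\text{for } 0\le x\le1.
\]
\end{lemma}

\begin{proof}
Let $p_i$ be the means of the summands. For $z\in[0,1]$,
\[
\E z^B=\prod_i\big(1-p_i(1-z)\big)\le e^{-\lambda(1-z)}.
\]
Taking $z=0$ gives $\Prob(B=0)\le e^{-\lambda}$, and integrating over $z$ gives $\E[1/(B+1)]\le1/\lambda$. The first claim follows because $1/B\le2/(B+1)$ for $B\ge1$. For the second, take $z=e^{-x}$ and use $1-e^{-x}\ge x/2$.
\end{proof}

To prove the theorem we may assume $\eta\le4K$, since $\cL\le4K$. Apply \eqref{eq:main} with the tolerances of the theorem, and drop the restriction $A_{j,1}=1$ from the maximum and the sum. Their index sets now depend only on $\cU$.

Given $\cU$, the counts $|I|$ and $m_j$ are sums of independent Bernoulli variables, with means $\lambda$ and $\bar m_j$. Lem.~\ref{lem:count} bounds $\E[R(|I|)\mid\cU]$ as required. Each row in the sum has $\varepsilon_j\le|\Delta_j-\eta|\le4K$, so the lemma also gives
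\[
\E\Big[\exp\Big(-\frac{m_j\varepsilon_j^2}{32K^2}\Big)\,\Big|\,\cU\Big]
\le\exp\Big(-\frac{\bar m_j\varepsilon_j^2}{64K^2}\Big)\le\frac\delta{2N}.
\]
Adding these bounds proves the theorem. \qed

\section{Proof of Thm.~\ref{thm:minimax}: Minimax optimality}\label{app:minimax}

\subsection{Upper bound}

Take the expectation of \eqref{eq:main} with $\eta=\eta^\star$ and every $\varepsilon_j=\varepsilon^\star$. By \eqref{eq:window} and $T-1\ge T/2$, we have $\varepsilon^\star\le2a\le1/8$. The first two terms therefore total at most $6a$.

By Parseval's identity, $\Delta_j\le L^2\|u_j-u_1\|_2^2$. So $I$ contains every donor with $\|u_j-u_1\|_2\le h$. As $h\le1$, one orthant of this ball lies in $[-1,1]^r$, and the ball has probability at least $h^r/\kappa_r$. Given $u_1$, the count $|I|$ is thus binomial with mean at least
\[
\lambda=\frac{p(N-1)h^r}{\kappa_r}\ge\max\Big\{\frac1{2\kappa_rna},\ \log\frac1a\Big\}.
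\]
Lem.~\ref{lem:count} gives $\E R(|I|)\le(4\kappa_r+4)a$.

Each $m_j$ is binomial with mean $p^2(T-1)$. By the same lemma, the last term has expectation at most
\[
4N\exp\big(-p^2(T-1)(\varepsilon^\star)^2/64\big)=4N(2N)^{-4}\le1/N.
\]
This is at most $a$, because \eqref{eq:window} and $\kappa_r\ge1$ give $1/a\le T\le h^{-r}\le N$. The total is at most $(11+4\kappa_r)a$. \qed

\subsection{Lower bound}

\begin{lemma}[\textbf{Bayes risk of one sign}]\label{lem:sign}
Let $\sigma$ be a uniform sign. Given $\sigma$, let $Y_1,\dots,Y_m$ be independent signs with means $\sigma\beta_i$, where $|\beta_i|<1$. Then for every $w\in\cH$ and every map $\phi:\{\pm1\}^m\to\cH$,
\[
\E\|\phi(Y)-\sigma w\|^2\ge\|w\|^2\prod_i(1-\beta_i^2).
\]
\end{lemma}

\begin{proof}
Let $\E_0$ denote the uniform average over $y\in\{\pm1\}^m$. The conditional densities of $Y$ with respect to it are $P_\pm(y)=\prod_i(1\pm\beta_iy_i)$. Minimizing over $\phi(y)$ for each $y$ shows that the risk satisfies
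\[
\tfrac12\,\E_0\big[P_+\|\phi-w\|^2+P_-\|\phi+w\|^2\big]\ge\|w\|^2\,\E_0\frac{2P_+P_-}{P_++P_-}.
\]
The product $P_+P_-=\prod_i(1-\beta_i^2)$ does not depend on $y$. Since $\E_0P_\pm=1$, Jensen's inequality gives $\E_0[2/(P_++P_-)]\ge1$.
\end{proof}

\paragraph{A random model.}
Let $q=\lceil2/h\rceil$. By \eqref{eq:window} and the definition of $h$,
\begin{equation}\label{eq:q}
q\le3/h,\qquad L/q<1,\qquad Tq^{-r}\le\tfrac12,\qquad npNL^2q^{-r-2}\le\tfrac18.
\end{equation}
Cut $[-1,1]^{2r}$ into cubes of side $2/q$, and give each cube $Q$ an independent uniform sign $\sigma_Q$. For $z=(u,v)\in Q$, set
\[
b(z)=L\,\operatorname{dist}_\infty(z,\partial Q)\le L/q,\qquad f(z)=\sigma_Q\,b(z).
\]
On each cube, $f$ is $L$-Lipschitz for the supremum norm and vanishes on the boundary. Splitting a segment at the boundaries shows that $f$ is $L$-Lipschitz on all of $[-1,1]^{2r}$. The same then holds for the larger metric defining $\cM_{r,L}$.

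Let $x_0=(1,0,\dots,0)$. Let the distribution at $z$ be the law of $Yx_0$, where $Y$ is a sign with mean $f(z)$. Its embedding is $c+f(z)w$, where
\[
c=\frac{\Phi(x_0)+\Phi(-x_0)}2,\qquad w=\frac{\Phi(x_0)-\Phi(-x_0)}2,\qquad
\|w\|^2=\frac{1-e^{-2}}2\in\Big[\frac13,1\Big].
\]
Every such model lies in $\cM_{r,L}$, with $L_\ell=L|\langle w,\psi_\ell\rangle|$. It therefore suffices to bound from below the risk averaged over the signs.

\paragraph{The sign at the target.}
Let $Q=Q'\times Q''$ be the almost surely unique cube containing $z_0=(u_1,v_1)$. Condition on $\cU$, $\cV$, $\cA$, the signs of the other cubes, and the measurements in entries with $(u_j,v_s)\notin Q$. The sign $\sigma_Q$ is still uniform. The remaining measurements are as in Lem.~\ref{lem:sign}, and the target is $c+\sigma_Qb(z_0)w$. Hence every estimator satisfies
\begin{equation}\label{eq:bayes}
\E\|\widehat\mu-\mu_{1,1}\|^2\ge\tfrac13\,\E[b(z_0)^2\,\Pi],
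\qquad
\Pi=\prod_{(j,s):\,(u_j,v_s)\in Q}\big(1-b(u_j,v_s)^2\big)^{nA_{j,s}}.
\end{equation}
Next,
\[
\Pi\ge1-\sum_{s\ne1}\mathbf 1(v_s\in Q'')-\frac{nL^2}{q^2}\sum_{j\ne1}A_{j,1}\mathbf 1(u_j\in Q').
\]
Indeed, the right side is nonpositive unless the first sum vanishes. In that case only column $1$ contributes to $\Pi$, and we use $A_{1,1}=0$ and $\prod_i(1-x_i)\ge1-\sum_ix_i$.

The sets $Q'$ and $Q''$ each have probability $q^{-r}$, so \eqref{eq:q} gives $\E[\Pi\mid z_0]\ge1-\frac12-\frac18=\frac38$. Finally, $q\,b(z_0)/L$ is distributed as the minimum of $2r$ independent uniform variables on $[0,1]$. Thus
\[
\E\,b(z_0)^2=\frac{L^2}{q^2}\int_0^12t(1-t)^{2r}\,dt=\frac{L^2}{q^2(r+1)(2r+1)}\ge\frac a{9(r+1)(2r+1)}.
\]
Substituting into \eqref{eq:bayes} gives the lower bound, since $\frac13\cdot\frac38\cdot\frac19=\frac1{72}$. \qed

\end{document}
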